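\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathptmx}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}

\title{The Price of Hidden Start and End Times\\ in Dynamic Interval Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the dynamic interval scheduling model of Gong and Toriello, the scheduler sees a task's random interval only after committing to it. We determine how much of the clairvoyant optimum can be guaranteed in terms of the load $\lambda$, the ratio of the total requested weight to that optimum. For uniform weights, the worst-case fraction is $\Theta(\lambda^{-1/\ln 4})$, with no further dependence on the numbers of tasks and slots, and a polynomial-time bisection policy attains it. For general weights, the same holds up to a factor $O(\log^2 2\lambda)$. We deduce an $O(n^{0.42})$-approximation for $n$ tasks and find the exact exponent of the gap of the model's LP relaxation.
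\end{abstract}

\section{Introduction}

When weighted tasks request intervals of time slots, a conflict-free schedule is an independent set of an interval graph $G$, and the maximum weight $\alpha(G)$ of a schedule is easy to compute. Gong and Toriello~\cite{GT} introduced \emph{dynamic scheduling with random start and end times (DSRSE)}, where the scheduler must commit to a task before seeing its interval. They prove NP-hardness, derive LP bounds, and compare heuristics with the expected stability number $\E[\alpha(G)]$, the value of a clairvoyant scheduler. On their test instances the best heuristic falls about $3\%$ short of this benchmark on average. They do not prove a multiplicative guarantee against it.

Several related models have been analyzed. In prophet inequalities for intervals~\cite{CMT,GHKSV}, a request's interval is known when it is granted. Dynamic node packing~\cite{MT} reveals conflicts after commitment, but its edges are independent. Sequential selection with expirations~\cite{XGP} admits a constant-factor approximation of the optimal policy; there, commitments move forward in time. The closest precedent for the loss we study comes from random packing. Parking $n$ uniformly random arcs one after another places $\Theta(n^{0.2807\ldots})$ of them~\cite{CMP}, whereas $n$ uniformly random intervals contain $\Theta(\sqrt n)$ disjoint ones~\cite{JSW}. Those results concern identically distributed requests, which leave the scheduler nothing to choose between.

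We ask how the cost of hiding the intervals depends on how oversubscribed the facility is. Let $W$ be the total weight of the tasks and let $\OPT$ be the value of an optimal policy. Define the \emph{load} $\lambda$ and the constant $\kappa$ by
\[
\lambda:=\frac{W}{\E[\alpha(G)]},\qquad \kappa:=\frac1{\ln 4}=0.7213\ldots
\]
Our main result is that, over all instances with uniform weights and load at most $\Lambda$,
\[
\inf\ \frac{\OPT}{\E[\alpha(G)]}=\Theta(\Lambda^{-\kappa})
\]
(Corollary~\ref{cor:main} and Theorem~\ref{thm:tight}). Thus bounded load gives a constant-factor guarantee for arbitrary distributions, and each fourfold increase in load costs a factor of $e$ in the worst case. The guarantee is attained in polynomial time, and it extends to general weights with an additional loss of $O(\log^2 2\Lambda)$. It yields an $O(n^{0.42})$-approximation for every instance with $n$ tasks, where accepting the heaviest task guarantees only a factor $n$. For the LP relaxation of~\cite{GT}, the corresponding exponent is exactly $1+2\kappa=2.4426\ldots$ (Theorem~\ref{thm:lp}).

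The policy borrows several standard devices: bisection by weight, as in nearly optimal search trees~\cite{Mehlhorn}; randomly shifted dyadic grids~\cite{Arora}; randomly scaled powers of two~\cite{TB}; and dividing an LP probability by a survival probability, as in~\cite{XGP}.

\section{Hidden Intervals and the Clairvoyant Benchmark}

We recall the model of~\cite{GT}. There are tasks $N=[n]$, slots $M=[m]$, and weights $w_i\geq0$ with sum $W>0$. The intervals $I_i$ are independent, with known laws $Q_i$. An \emph{interval task} has $I_i=[\widetilde s_i,\widetilde e_i]$, where the endpoints are independent and no possible start exceeds a possible end. We can therefore fix an \emph{anchor}, a slot $o_i$ that always belongs to $I_i$. A \emph{singleton task} occupies one random slot.

At each stage the scheduler accepts an available task $i$, earns $w_i$, and learns $I_i$. The tasks whose intervals meet $I_i$ then disappear. A slot is \emph{free} if no accepted interval contains it, and a set of slots is free if all its members are. Given the history, the interval of an available task has its original law conditioned on being free. Since weights are nonnegative, we may let policies ignore tasks and stop early.

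Throughout, asymptotic notation hides absolute constants, and running times count the sampling of a uniform random variable as one step. Singleton tasks are easy to handle separately, so we assume there are none except in Corollary~\ref{cor:main}.

\begin{example}\label{ex:first}
Anchor $R$ tasks of unit weight at each slot $r$. Each starts at $r$ with probability $R^{-1/2}$ and otherwise at $1$. Independently, it ends at $r$ with probability $R^{-1/2}$ and otherwise at $m$. With probability at least $1-1/e$ some task occupies exactly $\{r\}$, so $\E[\alpha(G)]=\Theta(m)$ and $\lambda=\Theta(R)$. Whichever task is accepted first, the expected number of slots left free is $(m-1)/\sqrt R$. For large $m$, every policy therefore loses a factor $\Omega(\sqrt\lambda)$.
\end{example}

A commitment has two effects. It may occupy many slots, as in the example. It also deletes the tasks that cross it, which makes the survivors safer to accept. The exponent $\kappa$ comes from balancing these effects at all length scales.

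\subsection{A Joint Relaxation}

Consider the LP
\begin{equation}\label{JLP}\tag{JLP}
Z:=\max\Bigl\{\sum_{i}\sum_Jw_iz_{iJ}\ :\ \sum_i\sum_{J\ni k}z_{iJ}\leq1\ \ (k\in M),\quad 0\leq z_{iJ}\leq Q_i(J)\Bigr\},
\end{equation}
where $J$ ranges over intervals of slots. Taking $z_{iJ}$ to be the probability that $I_i=J$ and the clairvoyant accepts $i$ shows that $\E[\alpha(G)]\leq Z$. Clearly $Z\leq W$. Put
\[
p:=\frac{Z}{6W},\qquad B:=\ln\frac1p .
\]

\begin{lemma}\label{lem:homes}
In polynomial time one can find a set $N'$ of tasks of positive weight and, for each $i\in N'$, a number $x_i$ and an interval of slots $H_i\ni o_i$ such that
\begin{equation}\label{eq:homes}
p\leq x_i\leq\Pr(I_i\subseteq H_i),\qquad
\sum_{i\in N':\,k\in H_i}x_i\leq1\quad(k\in M),\qquad
\sum_{i\in N'}w_ix_i\geq\frac Z6 .
\end{equation}
\end{lemma}
\begin{proof}
Let $z$ be optimal for~\eqref{JLP}, and set $x_i:=\frac13\sum_Jz_{iJ}$ and $H_i:=\{k:\sum_{J\ni k}z_{iJ}\geq x_i\}$. Every $J$ with $z_{iJ}>0$ contains $o_i$, so $H_i$ is an interval containing $o_i$. Such a $J$ either lies in $H_i$ or contains one of the at most two slots adjacent to $H_i$. Hence $\Pr(I_i\subseteq H_i)\geq\sum_{J\subseteq H_i}z_{iJ}\geq3x_i-2x_i$. The slot constraints of~\eqref{JLP} give the second property. Finally, $\sum_iw_ix_i=Z/3$, and discarding the tasks with $w_i=0$ or $x_i<p$ loses at most $pW=Z/6$.
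\end{proof}

\section{Bisection Policies}

The policy places the tasks on an auxiliary line and repeatedly bisects that line. A \emph{layout} of length $L$ consists of a subset of the tasks and, for each task $i$ in it,
\begin{itemize}
\item a \emph{home} $H_i$, which is an interval of slots containing $o_i$ with $\Pr(I_i\subseteq H_i)\geq p$;
\item an \emph{activation probability} $q_i\leq\Pr(I_i\subseteq H_i)$;
\item a \emph{territory} $T_i$, which is a nonempty subinterval $[u,v)$ of $[0,L)$.
\end{itemize}
We require that any two territories be nested or disjoint. If $T_i$ lies entirely to the left of $T_j$, we also require $\max H_i<\min H_j$.

Sort the tasks by the left endpoints of their territories, breaking ties first by decreasing length and then by index. Task $j$ \emph{dominates} task $i$ if $j$ comes earlier and $T_j\supseteq T_i$. Let $A$ contain each task $i$ independently with probability $q_i$, and call its members \emph{active}. An \emph{owner} is an active task that no active task dominates. Owners have disjoint territories, and hence disjoint homes in the same left-to-right order.

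The \emph{region} of an owner is the half-open interval from the right endpoint of the preceding owner's territory, or from $0$, to the right endpoint of its own territory. Let $\ell_i$ be its length, with $\ell_i=0$ if $i$ is not an owner. For $y\in[0,L)$, let $\sigma_y$ be the sorted list of tasks whose territories have right endpoint greater than $y$. The first active task of $\sigma_y$ is an owner, because any task dominating it appears earlier in $\sigma_y$. Thus $y$ lies in the region of $i$ exactly when $i$ is the first active task of $\sigma_y$. In particular,
\begin{equation}\label{eq:mono}
\text{$\ell_i$ does not increase when a task other than $i$ is added to $A$.}
\end{equation}

Next, let $\tau:=2^UL$ with $U$ uniform on $[0,1)$, and let $\xi$ be uniform on $[0,\tau)$. The points of $\xi+\tau\Z$ have \emph{scale} $\tau$. For $h\geq1$, the points of $\xi+2^{-h}\tau(2\Z+1)$ have scale $2^{-h}\tau$. We visit the points of this \emph{grid} that lie in $[0,L)$ in order of decreasing scale, breaking ties from left to right.

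\begin{lemma}\label{lem:grid}
Let $P,P'$ be adjacent half-open subintervals of $[0,L)$, with $|P'|=d>0$. The first visited point of $P\cup P'$ lies in $P$ with probability at most $\kappa|P|/d$.
\end{lemma}
\begin{proof}
Suppose $y\in P$ has scale $t<d$. Then $t<\tau$, so $y-t$ and $y+t$ are grid points of larger scale. One of them lies in $P\cup P'$ and is visited before $y$. The event therefore requires a point of scale at least $d$ in $P$.

These points form the lattice $\xi+t^*\Z$, where $t^*$ is the smallest scale that is at least $d$. Since $\log_2(t^*/d)$ is uniform on $[0,1)$, the expected number of lattice points in $P$ is
\[
|P|\,\E[1/t^*]=\frac{|P|}{d}\int_0^12^{-u}\,du=\frac{\kappa|P|}{d}.\qedhere
\]
\end{proof}

On visiting $y$, the \emph{bisection policy} scans $\sigma_y$ until it reaches an active task or the list ends. It does not sample $A$ beforehand. Instead, it determines the status of task $i$ the first time a scan reaches $i$, by the following test.
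\begin{enumerate}
\item If $H_i$ is free, let $V$ be the maximal free interval containing it. If $i$ is available, then with probability $q_i/\Pr(I_i\subseteq V)$ declare $i$ active and accept it. In all other cases declare $i$ inactive.
\item If $H_i$ is not free, declare $i$ active with probability $q_i$, but do not accept it.
\end{enumerate}
The list $\sigma_y$ is constant on each of at most $n+1$ intervals, and only the first grid point in each matters. The policy therefore runs in polynomial time. Let $\ALG$ be its expected weight.

Nothing the policy does before testing $i$ depends on $I_i$. In case~1, task $i$ is available exactly when $I_i\subseteq V$. Thus, given the grid, the earlier tests and the revealed intervals, $i$ is declared active with probability $q_i$. The process consequently has the same law as the following one.
\begin{quote}
Draw $A$ independently of the grid. Each owner has its \emph{turn} when its region is first visited. It is accepted if its home is free at that time, and its interval is then drawn from $Q_i$ conditioned on $I_i\subseteq V$.
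\end{quote}
In this process an owner's home is never free after its turn, whether or not the owner was accepted.

To measure how far a task tends to extend beyond its home, define
\[
h_{ik}:=\ln\frac{\Pr(\widetilde e_i\leq k)}{\Pr(\widetilde e_i<k)}\quad(k>\max H_i),\qquad
h_{ik}:=\ln\frac{\Pr(\widetilde s_i\geq k)}{\Pr(\widetilde s_i>k)}\quad(k<\min H_i).
\]
By telescoping and the independence of the endpoints,
\begin{equation}\label{eq:budget}
\sum_{k\notin H_i}h_{ik}=-\ln\Pr(I_i\subseteq H_i)\leq B .
\end{equation}
For an owner $i$ and a slot $k\notin H_i$, let $a_{ik}$ be the total region length of the owners whose homes lie strictly between $H_i$ and $k$. Let $b_{ik}$ be the region length of the owner whose home contains $k$, or $0$ if there is none. Put
\[
g_{ik}:=\mathbf1\{a_{ik}>0\}+\frac{b_{ik}}{a_{ik}+b_{ik}},
\]
where $0/0=0$, and put $g_{ik}:=0$ if $i$ is not an owner.

\begin{proposition}\label{prop:core}
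There are random variables $c_j\geq0$, determined by $A$ and the grid, such that
\[
\ALG\geq\E\sum_{j\ \mathrm{owner}}w_je^{-c_j}
\qquad\text{and}\qquad
\E\sum_j\ell_jc_j\leq\kappa\sum_i\sum_{k\notin H_i}h_{ik}\,\E[\ell_ig_{ik}].
\]
\end{proposition}
\begin{proof}
\emph{Mark} each pair $(i,k)$ with $k\notin H_i$ with probability $1-e^{-h_{ik}}$, independently of everything else. We use the marks to generate the accepted intervals. Suppose $i$ is accepted with $V=[l,r]$. Let its end be the largest $k\in(\max H_i,r]$ for which $(i,k)$ is marked. If there is none, draw the end from its law conditioned on lying in $H_i$. For $\max H_i\leq k\leq r$, the resulting end is at most $k$ with probability
\[
\prod_{k'=k+1}^re^{-h_{ik'}}=\frac{\Pr(\widetilde e_i\leq k)}{\Pr(\widetilde e_i\leq r)} .
\]
Generate the start symmetrically. Since the endpoints are independent, the interval has the required conditional law.

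Fix $A$ and the grid, which determine the order of the turns. For an owner $i$, say that $(i,k)$ \emph{threatens} an owner $j$ if
\begin{enumerate}
\item[(i)] $j$ is counted in $a_{ik}$ or in $b_{ik}$, and
\item[(ii)] the turn of $i$ precedes the turn of $j$ and the turns of all owners counted in $a_{ik}$.
\end{enumerate}
Let $c_j$ be the sum of $h_{ik}$ over the pairs that threaten $j$.

Suppose an owner $j$ is not accepted. Then $H_j$ meets the interval of an owner $i$ accepted earlier. Let $k$ be the endpoint of $I_i$ on the side of $H_j$. The pair $(i,k)$ is marked, and (i) holds. Every home strictly between $H_i$ and $k$ lies in $I_i$. It was therefore free at the turn of $i$, so its owner's turn had not yet come. Hence (ii) holds too. It follows that $j$ is accepted whenever no pair threatening it is marked, which has probability $e^{-c_j}$. This proves the first inequality.

Now fix only $A$ and a pair $(i,k)$ with $i$ an owner. The regions counted in $a_{ik}$ form an interval adjacent to the region of $i$, and the region counted in $b_{ik}$ extends this interval. By Lemma~\ref{lem:grid}, each owner counted in $a_{ik}$ is threatened by $(i,k)$ with probability at most $\kappa\ell_i/a_{ik}$. The owner counted in $b_{ik}$ is threatened with probability at most $\kappa\ell_i/(a_{ik}+b_{ik})$. The expected total region length of the owners threatened by $(i,k)$ is thus at most $\kappa\ell_ig_{ik}$. Multiplying by $h_{ik}$, summing, and averaging over $A$ gives the second inequality.
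\end{proof}

The trivial estimate $g_{ik}\leq2$ would lead to the exponent $2\kappa$. In the next two sections we construct layouts in which $g_{ik}$ is, on average, at most $1$ or very close to it.

\section{Uniform Weights}

For uniform weights we choose the density of the owners at random. The chance that there is no owner between $H_i$ and $k$ then pays for the second term of $g_{ik}$.

\begin{theorem}\label{thm:unit}
If $w_i=1$ for all $i$, a randomized polynomial-time policy has expected weight $\Omega\bigl(Z\,(Z/W)^\kappa\bigr)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:homes}. Moving from left to right, divide the slots into \emph{cells}, closing a cell as soon as the homes contained in it have total $x$-value at least $1$. Let $K$ be the number of cells. By~\eqref{eq:homes}, the homes that contain a closing slot have total value at most $K$. The other homes have total value less than $1$ in each cell, and less than $1$ in the leftover slots. Hence $Z/6\leq2K+1$. If $K<\max\{100,p^{-\kappa}\}$, accepting any one task proves the theorem. We may therefore assume that $K\geq100$ and $\kappa B\leq\ln K$.

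Append the leftover slots to the last cell, and keep the tasks whose homes lie in a single cell. Scale their values down to numbers $\pi_i\leq x_i$ that sum to $1$ in each cell. For a task $i$ in the $r$-th cell, enlarge $H_i$ to the whole cell and set $T_i:=[r-1,r)$, so that $L=K$. Draw $\eta$ uniformly from $(0,1/5)$ and set
\[
q_i:=\frac{\eta\pi_i}{1-\eta\sum_{j<i}\pi_j}\leq\pi_i,
\]
where the sum is over tasks in the same cell. We run the bisection policy on this layout. Given $\eta$, task $i$ is an owner with probability $\eta\pi_i$. Each cell is \emph{live}, meaning that it has an owner, independently with probability $\eta$.

We claim that, after averaging over $\eta$,
\begin{equation}\label{eq:claim}
\E[\ell_ig_{ik}]\leq\pi_i\qquad\text{for all $i$ and all $k\notin H_i$.}
\end{equation}
Condition on $\eta$ and on $i$ being an owner, and write $\ell,a,b$ for $\ell_i,a_{ik},b_{ik}$. The length $\ell$ is one more than the number of consecutive non-live cells just to the left of $H_i$. It is stochastically dominated by a geometric variable $\Gamma$ with $\E\Gamma=1/\eta$ and $\E\Gamma^2\leq2/\eta^2$. Let $D\geq1$ be the distance between the indices of the cell $H_i$ and the cell containing $k$.

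We have $a>0$ exactly when one of the $D-1$ intermediate cells is live. This event is increasing in the set of live cells, while $\ell$ is decreasing. By Harris's inequality~\cite{Harris}, an increasing and a decreasing function of independent bits have nonpositive covariance. Therefore
\[
\E[\ell\,\mathbf1\{a>0\}]\leq\frac{1-(1-\eta)^{D-1}}{\eta}.
\]
We have $b>0$ exactly when the cell containing $k$ is live, which has probability $\eta$. Given this event, $\ell$ and $b$ are each dominated by $\Gamma$, so $\E[\ell(b+\ell)]\leq4/\eta^2$ by the Cauchy--Schwarz inequality. Also $a+b+\ell\geq D$, so
\[
\frac b{a+b}\leq\frac{b+\ell}{a+b+\ell}\leq\min\Bigl\{1,\frac{b+\ell}{D}\Bigr\}.
\]
Multiplying by the probability $\eta$ of the event gives $\E[\ell b/(a+b)]\leq\eta^{-1}\min\{\eta,4/D\}$. Since $i$ is an owner with probability $\eta\pi_i$, we conclude that
\[
\E[\ell_ig_{ik}\mid\eta]\leq\pi_i\Bigl(1-(1-\eta)^{D-1}+\min\Bigl\{\frac15,\frac4D\Bigr\}\Bigr).
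\]
Now~\eqref{eq:claim} follows, because $(4/5)^D\leq1/(1+D/5)$ implies
\[
\E(1-\eta)^{D-1}=\frac{1-(4/5)^D}{D/5}\geq\frac1{1+D/5}\geq\min\Bigl\{\frac15,\frac4D\Bigr\}.
\]

The numbers $h_{ik}$ do not depend on $\eta$. Proposition~\ref{prop:core}, \eqref{eq:budget} and~\eqref{eq:claim} therefore give $\E\sum_j\ell_jc_j\leq\kappa BK$. By Jensen's inequality, $\eta\,\E[\Gamma\ln\Gamma]\leq\ln(\eta\,\E\Gamma^2)\leq\ln(2/\eta)$, so
\[
\E\sum_{j\ \mathrm{owner}}\ell_j\ln\ell_j\leq K\,\E\ln(2/\eta)=K(1+\ln10)\leq4K .
\]
The regions cover $[0,K)$ except for the territories of the cells after the last live one. Hence
\[
L':=\E\sum_j\ell_j=K-\sum_{D=1}^K\E(1-\eta)^D\geq K-5\ln(K+1)\geq\frac K2 .
\]
Applying Jensen's inequality once more, with weights $\ell_j/L'$, gives
\[
\ALG\geq\E\sum_{j\ \mathrm{owner}}\ell_j\,e^{-c_j-\ln\ell_j}\geq L'\exp\Bigl(-(\kappa B+4)\frac K{L'}\Bigr).
\]
Finally, $(\kappa B+4)(K/L'-1)\leq10(\ln K+4)\ln(K+1)/K\leq4$ for $K\geq100$. Thus $\ALG\geq e^{-8}Kp^\kappa/2$, where $K\geq Z/18$.
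\end{proof}

\section{General Weights}

With general weights, tasks of very different weights may compete for the same slots, so a single partition into cells no longer suffices. We instead give each task a territory roughly proportional to its weight.

\begin{theorem}\label{thm:weighted}
For arbitrary weights, a randomized polynomial-time policy has expected weight
\[
\Omega\Bigl(\frac{Z\,(Z/W)^\kappa}{\ln^2(2W/Z)}\Bigr).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:homes} and consider only the tasks in $N'$. Put $L:=\sum_iw_ix_i\geq Z/6$ and $\eta:=1/(8+B)$. If some task has weight greater than $\eta^2L$, accepting it proves the theorem, so assume there is none.

Give task $i$ a \emph{segment} of length $w_ix_i$, and lay the segments end to end on $[0,L)$ in the order of the anchors. Let
\[
\phi(k):=\sum_{j:\,o_j\leq k}w_jx_j,\qquad \widehat H_i:=[\phi(\min H_i-1),\,\phi(\max H_i)].
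\]
The closed interval $\widehat H_i$ contains the segment of $i$. By~\eqref{eq:homes},
\begin{equation}\label{eq:images}
\sum_ix_i|\widehat H_i|=\sum_jw_jx_j\sum_{i:\,o_j\in H_i}x_i\leq L .
\end{equation}
Let $\delta_i$ be the power of two in $[w_i/\eta^2,2w_i/\eta^2)$, and draw $\zeta$ uniformly from $[0,\max_i\delta_i)$. Keep task $i$ if $\widehat H_i$ lies in a single interval $\widehat T_i$ of the form $\zeta+\delta_i[r,r+1)$ with $r\in\Z$. For each kept task, set $T_i:=\widehat T_i\cap[0,L)$ and $q_i:=\eta x_i$.

These territories are nonempty, and any two are nested or disjoint. If $T_i$ lies to the left of $T_j$, then so does $\widehat T_i$ relative to $\widehat T_j$. Then $\phi(\max H_i)<\phi(\min H_j-1)$, and hence $\max H_i<\min H_j$. We thus have a layout, and we run the bisection policy on it.

We first show that the owners' territories cover nearly all of $[0,L)$. Task $i$ is discarded with probability at most $\eta^2|\widehat H_i|/w_i$. By~\eqref{eq:images}, the discarded segments have expected total length at most $\eta^2L$.

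Now fix $\zeta$. If some active task dominates a kept task $j$, then some owner does, and the segment of $j$ is covered. The probability that no active task dominates $j$ is $\Pr(j\text{ is an owner})/(\eta x_j)$. The expected uncovered length in the kept segments is therefore at most $\eta^{-1}\E\sum_{j\ \mathrm{owner}}w_j$. The owners' intervals $\widehat T_j$ are disjoint, and all but at most two of them lie in $[0,L)$. Since $w_j\leq\eta^2\min\{|\widehat T_j|,L\}$, the owners have total weight at most $3\eta^2L$. Averaging over $\zeta$ gives
\[
L':=\E\sum_{j\ \mathrm{owner}}|T_j|\geq(1-\eta^2-3\eta)L\geq(1-4\eta)L\geq\frac L2 .
\]

Next, $g_{ik}\leq1+\sum_{j:\,k\in H_j}\mathbf1\{j\in A\}$, and $i$ does not occur in this sum. For each fixed $\zeta$, \eqref{eq:mono} and~\eqref{eq:homes} give
\[
\E[\ell_ig_{ik}]\leq\Bigl(1+\sum_{j:\,k\in H_j}\eta x_j\Bigr)\E\ell_i\leq(1+\eta)\,\E\ell_i .
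\]
Since $\sum_i\ell_i\leq L$, Proposition~\ref{prop:core} and~\eqref{eq:budget} yield $\E\sum_j\ell_jc_j\leq\kappa B(1+\eta)L$.

Every owner satisfies $|T_j|\leq\ell_j$ and $w_j\geq\eta^2|T_j|/2$. By Jensen's inequality with weights $|T_j|/L'$,
\[
\ALG\geq\frac{\eta^2}2\,\E\sum_{j\ \mathrm{owner}}|T_j|e^{-c_j}
\geq\frac{\eta^2L'}2\exp\Bigl(-\kappa B\,\frac{1+\eta}{1-4\eta}\Bigr)
\geq\frac{e^{-8}}4\,\eta^2Lp^\kappa .
\]
The last step uses $(1+\eta)/(1-4\eta)\leq1+10\eta$ for $\eta\leq1/8$, together with $10\kappa\eta B\leq8$.
\end{proof}

\begin{corollary}\label{cor:main}
For every DSRSE instance, with or without singleton tasks, a randomized polynomial-time policy satisfies
\[
\frac{\E[\alpha(G)]}{\ALG}=
\begin{cases}
O(\lambda^\kappa)&\text{for uniform weights,}\\
O(\lambda^\kappa\ln^2 2\lambda)&\text{for general weights.}
\end{cases}
\]
For the same policy, this ratio is $O(n^{1/(1+\ln4)}\ln^2 2n)=O(n^{0.42})$. In particular, the policy is an $O(n^{0.42})$-approximation of $\OPT$.
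\end{corollary}
\begin{proof}
Choose uniformly among three policies. The first accepts the available singleton tasks in order of decreasing weight. It collects the heaviest singleton task of each slot, so it matches the clairvoyant on those tasks, as observed in~\cite[Proposition~2.3]{GT}. The second applies Theorem~\ref{thm:unit} or Theorem~\ref{thm:weighted} to the interval tasks.

One of the two classes of tasks has expected stability number at least $\E[\alpha(G)]/2$. If it is the singleton tasks, the first policy gives the stated bounds. Otherwise the interval tasks have $Z\geq\E[\alpha(G)]/2$ and total weight at most $2\lambda Z$, so the second policy gives them.

The third policy accepts a heaviest task and earns at least $W/n=\lambda\,\E[\alpha(G)]/n$. This also shows that $\lambda\leq n$. The bound in terms of $n$ now follows from $\min\{n/\lambda,\lambda^\kappa\}\leq n^{\kappa/(1+\kappa)}$, where $\kappa/(1+\kappa)=1/(1+\ln4)=0.4190\ldots$
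\end{proof}

\begin{remark}
No guarantee in terms of the load holds for the conservative model of~\cite{GT}, which deletes a task whenever a conflict is possible. Take one task of unit weight per slot. Let each start at slot $1$ with probability $\varepsilon$ and end at slot $m$ with probability $\varepsilon$, and otherwise start or end at its own slot. The load tends to $1$ as $\varepsilon\to0$, yet the conservative model accepts only one task. Scheduling each task as if it took its longest interval, which is the pessimistic bound of~\cite{GT}, also gives $1$ here.
\end{remark}

\section{Worst-Case Instances}

Example~\ref{ex:first} puts all the risk at the largest length scale. To match the exponent $\kappa$, we spread it evenly over many scales. For $\gamma\in(0,1]$ and integers $t\geq0$, let
\[
F(t):=\prod_{j=1}^t\Bigl(1+\frac\gamma j\Bigr).
\]
The inequalities $(1+1/j)^\gamma\leq1+\gamma/j\leq e^{\gamma/j}$ and an induction on $u$ give, respectively,
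\begin{equation}\label{eq:F}
(t+1)^\gamma\leq F(t)\leq\bigl(e(t+1)\bigr)^\gamma,\qquad \sum_{t=0}^{u-1}F(t)=\frac{u\,F(u)}{1+\gamma}.
\end{equation}
The instance $\mathcal I(K,\gamma,R)$ has $K$ slots and $R$ tasks of unit weight anchored at each slot. A task anchored at $r$ occupies $[r-X,r+Y]$, where $X$ and $Y$ are independent nonnegative integers with
\[
\Pr(X\leq t)=\frac{F(t)}{F(r-1)}\quad(0\leq t\leq r-1),\qquad
\Pr(Y\leq t)=\frac{F(t)}{F(K-r)}\quad(0\leq t\leq K-r).
\]

\begin{lemma}\label{lem:potential}
Let $\theta:=\ln2/\ln(2+2\gamma)$ and $f(t):=(1+(1+2\gamma)t)^\theta-1$. For every $R$, the instance $\mathcal I(K,\gamma,R)$ has $\OPT\leq f(K)$.
\end{lemma}
\begin{proof}
The function $f$ is increasing and concave, and $f(0)=0$. Let $\Phi$ be the sum of $f(|V|)$ over the maximal free intervals $V$. Suppose the policy accepts a task whose anchor lies in such an interval of length $t=u+v+1$, with $u$ slots to its left and $v$ to its right. Given the history, $X$ and $Y$ are conditioned on $X\leq u$ and $Y\leq v$. By~\eqref{eq:F}, the remaining lengths $u-X$ and $v-Y$ have means $u/(1+\gamma)$ and $v/(1+\gamma)$. Concavity gives
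\[
\E[f(u-X)+f(v-Y)]\leq2f\Bigl(\frac{t-1}{2+2\gamma}\Bigr)
=2\Bigl(\frac{1+(1+2\gamma)t}{2+2\gamma}\Bigr)^\theta-2=f(t)-1 .
\]
Each acceptance thus lowers $\Phi$ by at least $1$ in conditional expectation. Since $\Phi$ starts at $f(K)$ and stays nonnegative, the result follows.
\end{proof}

\begin{theorem}\label{thm:tight}
For every $\Lambda\geq1$, there is an instance with unit weights, only interval tasks, and load at most $\Lambda$ such that $\OPT\leq5\Lambda^{-\kappa}\,\E[\alpha(G)]$.
\end{theorem}
\begin{proof}
If $\Lambda<4$, then $5\Lambda^{-\kappa}>1$ and a single task suffices. Otherwise, let $R:=\lfloor\Lambda/2\rfloor\geq\Lambda/3$ and consider $\mathcal I(K,\gamma,R)$ with $K$ large and
\begin{equation}\label{eq:gamma}
\gamma:=\frac{\ln R}{2\ln(eK)} .
\end{equation}
By~\eqref{eq:F}, both $\Pr(X=0)$ and $\Pr(Y=0)$ are at least $R^{-1/2}$. For each slot, with probability at least $1-1/e$ some task occupies that slot alone. Hence $\E[\alpha(G)]\geq(1-1/e)K$, and the load is at most $2R\leq\Lambda$.

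As $K\to\infty$ with $R$ fixed, $\gamma\to0$ and $1-\theta\sim\gamma/\ln2$. Thus $(1-\theta)\ln K\to\kappa\ln R$, and
\begin{equation}\label{eq:limit}
f(K)/K\longrightarrow R^{-\kappa}.
\end{equation}
For large $K$, Lemma~\ref{lem:potential} gives $\OPT\leq2R^{-\kappa}\E[\alpha(G)]\leq5\Lambda^{-\kappa}\E[\alpha(G)]$.
\end{proof}

\begin{example}
For $\gamma=1$, the start and end times are uniform on $[1,r]$ and $[r,K]$. Distributions of this type are used in the experiments of~\cite{GT}. Lemma~\ref{lem:potential} gives $\OPT\leq\sqrt{3K+1}-1$, while $R=K^2$ gives $\E[\alpha(G)]\geq(1-1/e)K$. The ratio can therefore be $\Omega(n^{1/6})$ even with uniform endpoints.
\end{example}

In terms of $n$, a different family gives a larger gap.

\begin{proposition}\label{prop:n}
For every $d\geq1$, there is an instance with $n=6^d$ interval tasks of unit weight such that $\E[\alpha(G)]\geq(1-1/e)2^d$ and $\OPT\leq d+1$.
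\end{proposition}
\begin{proof}
Take $2^d$ slots, and call a dyadic interval of $2^h$ slots a \emph{block} of height $h$. Anchor $3^d$ tasks at each slot $r$. Each task has independent coins for $h=1,\dots,d$. With probability $2/3$, coin $h$ stretches the task from $r$ across the entire half of its height-$h$ block that does not contain $r$. The task's interval is the union of $\{r\}$ and these stretches. Its start and end depend on disjoint sets of coins, so they are independent. It occupies only $r$ with probability $3^{-d}$, which gives the bound on $\E[\alpha(G)]$.

Let $\Phi$ be the sum of $h+1$ over the maximal free blocks, where $h$ denotes the height. Suppose the policy accepts a task anchored at $r$, in a maximal free block $P$ of height $h$. Coins $1,\dots,h$ stretch the task only within $P$, so conditioning on its availability does not change their law.

The set $P\setminus\{r\}$ consists of $h$ blocks, of heights $0,\dots,h-1$. Each of these is either covered entirely or left free. The same holds for every other maximal free block. Indeed, a stretch that leaves $P$ runs to an end of a block that is not free, and any free block meeting the stretch lies inside that block on one side of $r$.

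On either side of $r$, the $j$-th largest block of $P\setminus\{r\}$ stays free only if $j$ specified coins all fail. The expected number of blocks of $P\setminus\{r\}$ that stay free is thus at most $2\sum_{j\geq1}3^{-j}=1$. Each contributes at most $h$ to $\Phi$, in place of the term $h+1$ for $P$. Every acceptance therefore lowers $\Phi$ by at least $1$ in conditional expectation, and $\Phi$ starts at $d+1$.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:main} and Proposition~\ref{prop:n}, the worst-case exponent of $\E[\alpha(G)]/\OPT$ in terms of $n$ alone lies between $\log_62=0.3868\ldots$ and $1/(1+\ln4)=0.4190\ldots$ We have not determined it. We also do not know whether general weights require a logarithmic factor.
\end{remark}

\section{The Gap of the Marginal Relaxation}

The relaxation (DLP-P) of~\cite{GT} constrains the start and end of each task separately. For interval tasks, summing out its stage index does not change its value and gives
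\begin{equation}\label{DLP}\tag{DLP-P}
\begin{aligned}
\alpha^*:=\max\quad&\sum_iw_iv_i\\
\text{s.t.}\quad&v_i=\sum_kv^s_{ik}=\sum_kv^e_{ik},&&i\in N,\\
&0\leq v^s_{ik}\leq\Pr(\widetilde s_i=k),\quad0\leq v^e_{ik}\leq\Pr(\widetilde e_i=k),&&i\in N,\ k\in M,\\
&\sum_iv^o_{ik}\leq1,&&k\in M.
\end{aligned}
\end{equation}
Here $v^o_{ik}:=\sum_{l\leq k}v^s_{il}$ for $k\leq o_i$, and $v^o_{ik}:=\sum_{l\geq k}v^e_{il}$ for $k>o_i$. Let $\lambda_*:=W/\alpha^*$ be the load as measured by this LP.

\begin{theorem}\label{thm:lp}
For instances with only interval tasks, the policy of Theorem~\ref{thm:unit} satisfies $\alpha^*/\ALG=O(\lambda_*^{1+2\kappa})$, and the policy of Theorem~\ref{thm:weighted} satisfies $\alpha^*/\ALG=O(\lambda_*^{1+2\kappa}\ln^2 2\lambda_*)$. Conversely, for every $\Lambda\geq2$ there is such an instance with unit weights, $\lambda_*\leq\Lambda$, and
\[
\alpha^*/\OPT=\Omega\bigl(\Lambda^{1+2\kappa}/\ln\Lambda\bigr).
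\]
\end{theorem}
\begin{proof}
Let $v$ be optimal for~\eqref{DLP}, and set $z_{i,[k,l]}:=v^s_{ik}v^e_{il}$. The endpoints are independent, so $z_{iJ}\leq Q_i(J)$. Also $\sum_{J\ni k}z_{iJ}=v_iv^o_{ik}\leq v^o_{ik}$. Hence $z$ is feasible for~\eqref{JLP}, and the Cauchy--Schwarz inequality gives
\[
Z\geq\sum_iw_iv_i^2\geq\frac{(\alpha^*)^2}{W}.
\]
Thus $Z\geq\alpha^*/\lambda_*$ and $Z/W\geq\lambda_*^{-2}$. Both upper bounds follow from the corresponding theorems.

For the converse, let $R:=\lfloor\Lambda^2\rfloor$ and start from $\mathcal I(K,\gamma,R)$, with $\gamma$ as in~\eqref{eq:gamma}. Replace each slot $r$ by a \emph{group} of $R$ consecutive slots, and anchor one of its $R$ tasks at each of them. A task of group $r$ starts at its anchor if $X=0$, and otherwise at the first slot of group $r-X$. It ends at its anchor if $Y=0$, and otherwise at the last slot of group $r+Y$. Putting start and end mass $R^{-1/2}$ on the anchor of each task is feasible for~\eqref{DLP}. Hence $\alpha^*\geq K\sqrt R$ and $\lambda_*\leq\sqrt R\leq\Lambda$.

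Call an acceptance \emph{fresh} if the task's group is free just before it. Use the potential of Lemma~\ref{lem:potential} on the maximal runs of free groups. A fresh acceptance lowers it by at least $1$ in conditional expectation, by the same computation. Any other acceptance can only shorten runs from their ends. The expected number of fresh acceptances is therefore at most $f(K)$.

A task that meets a group other than its own covers that group, so the first accepted task of each group is fresh. Among the accepted tasks of group $r$, at most one has $X>0$ and at most one has $Y>0$. Let $\nu_r$ be the number of tasks of the group with $X=Y=0$. The group contributes at most $2+\nu_r$, so
\[
\OPT\leq(2+\ln R)f(K)+\sum_{r=1}^K\E(\nu_r-\ln R)_+ .
\]
Let $K\to\infty$ with $R$ fixed. If $\min\{r,K-r+1\}\geq K/\ln K$, then~\eqref{eq:F} gives
\[
\Pr(X=Y=0)\leq(K/\ln K)^{-2\gamma}=\frac{(e\ln K)^{2\gamma}}{R}\leq\frac2R
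\]
for large $K$. For these groups, $\E(\nu_r-\ln R)_+\leq\E e^{\nu_r}/R\leq e^{2(e-1)}/R$. The remaining groups contain $o(K)$ tasks in total. By~\eqref{eq:limit}, $\OPT=O(KR^{-\kappa}\ln R)$ for large $K$. Hence $\alpha^*/\OPT=\Omega(R^{1/2+\kappa}/\ln R)$, as claimed.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Arora}
{\sc S.~Arora}, {\em Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems}, J. ACM, 45 (1998), pp.~753--782.

\bibitem{CMT}
{\sc S.~Chawla, J.~B. Miller, and Y.~Teng}, {\em Pricing for online resource allocation: Intervals and paths}, in Proceedings of SODA, 2019. arXiv:1708.00043.

\bibitem{CMP}
{\sc E.~G. Coffman, Jr., C.~L. Mallows, and B.~Poonen}, {\em Parking arcs on the circle with applications to one-dimensional communication networks}, Ann. Appl. Probab., 4 (1994), pp.~1098--1111.

\bibitem{GHKSV}
{\sc O.~G\"obel, M.~Hoefer, T.~Kesselheim, T.~Schleiden, and B.~V\"ocking}, {\em Online independent set beyond the worst-case: Secretaries, prophets, and periods}, in Proceedings of ICALP, 2014. arXiv:1307.3192.

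\bibitem{GT}
{\sc R.~Gong and A.~Toriello}, {\em Dynamic interval scheduling with random start and end times}, 2026. arXiv:2602.07217.

\bibitem{Harris}
{\sc T.~E. Harris}, {\em A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc., 56 (1960), pp.~13--20.

\bibitem{JSW}
{\sc J.~Justicz, E.~R. Scheinerman, and P.~M. Winkler}, {\em Random intervals}, Amer. Math. Monthly, 97 (1990), pp.~881--889.

\bibitem{Mehlhorn}
{\sc K.~Mehlhorn}, {\em A best possible bound for the weighted path length of binary search trees}, SIAM J. Comput., 6 (1977), pp.~235--239.

\bibitem{MT}
{\sc C.~Muir and A.~Toriello}, {\em Dynamic node packing}, Math. Program., 196 (2022), pp.~875--906.

\bibitem{TB}
{\sc C.-P. Teo and D.~Bertsimas}, {\em Multistage lot sizing problems via randomized rounding}, Oper. Res., 49 (2001), pp.~599--608.

\bibitem{XGP}
{\sc Y.~Xu, R.~Ghuge, and S.~Perez-Salazar}, {\em Sequential selection with expirations}. arXiv:2406.15691.

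\end{thebibliography}
\end{document}
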